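\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\II}{\mathcal I}

\title[Exact modified log-Sobolev constants]{Exact modified log-Sobolev constants for the heat-bath dynamics of two classes of product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

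\begin{document}

\begin{abstract}
Capel, Lucia and P\'erez-Garc\'ia proved that the quantum heat-bath dynamics with a product fixed point has modified log-Sobolev constant at least $1/2$. Let $s$ be the smallest eigenvalue of the one-site factors. We show that the constant equals its one-site value, for every number of sites, in two cases: when $s$ is below a very small universal threshold, with arbitrary local dimensions and spectra, and when all sites are qubits and $s\ge 1/5$. For every full-rank product fixed point we also compute the conditional log-Sobolev constant of any region whose complement has at least the dimension of each of its sites. The main tools are an induction with a quantum memory and a dimension-free quasi-factorization of a regularized mutual information.
\end{abstract}

\maketitle

\section{Introduction}

A quantum spin system in contact with a Markovian environment loses its relative entropy with respect to equilibrium at a rate given by the \emph{modified log-Sobolev constant} $\alpha$ of the generator \cite{KT}. For independent classical spins, $\alpha$ is the smallest of the one-site constants. The proof conditions on the values of some of the spins, and it breaks down for entangled states.

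The basic quantum example is the heat-bath dynamics of a product state $\sigma=\bigotimes_x\sigma_x$, in which every site $x$ is reset to $\sigma_x$ at rate one. Capel, Lucia and P\'erez-Garc\'ia \cite{CLP} introduced the conditional relative entropy and deduced from its quasi-factorization that $\alpha\ge1/2$; see also \cite{BDR}. For a single site whose state has smallest eigenvalue $s$, M\"uller-Hermes, Stilck Fran\c ca and Wolf \cite{MSW} had found that
\begin{equation}\label{eq:q}
\alpha=\frac{1+q(s)}2,\qquad q(s):=\inf_{p\in(0,1),\,p\ne s}\frac{D_2(s\|p)}{D_2(p\|s)},
\end{equation}
where $D_2$ is the binary relative entropy. For maximally mixed qubits this value, $\alpha=1$, holds for any number of sites \cite{KT,King14}.

Later work has proved positivity of the constant for several families of interacting fixed points \cite{CPS,GGW,CDL}; see the survey \cite{LC}. For product fixed points, the bound $1/2$ can be raised by an entropy comparison of Gao and Zhao, stated in \cite[Lemma 2.4]{GG}. Inserted in the proof of \cite{CLP}, it gives
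\begin{equation}\label{eq:GZ}
\alpha\ge\frac12\Big(1+\frac{\chi-1-\log\chi}{\chi\log\chi-\chi+1}\Big),\qquad \chi:=\max_x\tr\sigma_x^{-1}.
\end{equation}
There are also exact and approximate tensorization results for the $L^2$ log-Sobolev constant \cite{BDR,DGOYZ,Fang}. That is a different quantity, which tends to zero with $s$. As in \cite{CLP}, ``log-Sobolev constant'' below always means the modified one.

The purpose of this paper is to replace these bounds by exact values, for fixed points that need not be maximally mixed. Let $s$ be the smallest eigenvalue of all the $\sigma_x$. Theorem \ref{thm:global} states that \eqref{eq:q} holds on every finite lattice if either
\begin{enumerate}
\item[(a)] $s\le s_0$, where $s_0>0$ is a universal constant, or
\item[(b)] all sites are qubits and $s\ge1/5$.
\end{enumerate}
Case (a) includes every full-rank product state of sufficiently large local dimension. It is an asymptotic result: the proof gives $s_0=e^{-7000}$. We do not determine $\alpha$ outside these two cases. For all full-rank product states, we prove that $\alpha\ge\frac12(1+q(1/\chi))$, which improves \eqref{eq:GZ}. The same expression, with $\chi$ maximized over a region, is the exact conditional log-Sobolev constant of that region, provided its complement has at least the dimension of each of its sites (Theorem \ref{thm:cond}).

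The conditional constants can be smaller than the global one, so the strategy of \cite{CLP} does not suffice for \eqref{eq:q}. In case (a) we move the sites one by one into a quantum memory and prove a stronger inequality by induction. A state that minimizes the deficit in this inequality must be weakly correlated with the memory. A new quasi-factorization for weakly correlated systems then completes the inductive step.

Section \ref{sec:prelim} collects integral representations and facts about two-point spaces. Section \ref{sec:one} compares the conditional relative entropy of one site with its reverse. Section \ref{sec:qf} proves the quasi-factorization, and Section \ref{sec:lsi} computes the log-Sobolev constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Hilbert spaces are finite dimensional and logarithms are natural. We write $\BB_A$ for the operators on $\HH_A$ and omit tensor factors equal to the identity. For Hermitian $M$, $\tr M_+$ is the sum of its positive eigenvalues. For positive operators of equal trace, $D(P\|Q)=\tr P(\log P-\log Q)$. The von Neumann entropy, mutual information and conditional mutual information are denoted by $S$, $I(A:R)$ and $I(A:R|C)$.

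We use strong subadditivity, and the data processing inequality, joint convexity and lower semicontinuity of $D$. Joint convexity and homogeneity give
\begin{equation}\label{eq:add}
D(P+N\|Q+N)\le D(P\|Q)\qquad\text{for }N\ge0 .
\end{equation}

\subsection{Integral representations}
For $X$ Hermitian and $\tau>0$, define
\[
e_{X,\tau}(\pm y):=\tr(\pm X-y\tau)_+\quad(y>0),\qquad X_v:=(\tau+v)^{-1/2}X(\tau+v)^{-1/2}\quad(v>0).
\]
Recall that $\tr M_+=\max_{0\le P\le\id}\tr PM$. Hence $e=e_{X,\tau}$ has compact support, and is convex, Lipschitz and nonincreasing on $(0,\infty)$. It decreases pointwise when $\tau$ increases, and when a channel is applied to both $X$ and $\tau$.

If $\tr X=0$ and $\tau+X>0$, Frenkel's formula \cite{Frenkel}, in the form of \cite{HT}, reads
\begin{equation}\label{eq:frenkel}
D(\tau+X\|\tau)=\int_{-1}^\infty\frac{e(y)}{1+y}\,dy,\qquad
D(\tau\|\tau+X)=\int_{-1}^\infty\frac{e(y)}{(1+y)^2}\,dy .
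\end{equation}

\begin{lemma}\label{lem:e}
Let $e=e_{X,\tau}$.
\begin{enumerate}
\item For every $y>0$,
\[
\int_y^\infty e(\pm z)\frac{dz}z=\int_0^\infty\tr(\pm X_v-y)_+\,dv,\qquad
2\int_{\mathbb R}e=\int_0^\infty\tr X_v^2\,dv .
\]
\item Let $0<T\le\infty$, and suppose that $e$ vanishes on $[T',\infty)$ for some $T'<T$. If $G\ge0$ is $C^1$ and piecewise $C^2$ on $[0,T)$, with $G(0)=G'(0)=0$, then $\int_0^TG''e\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $n_\pm(z,v)$ count the eigenvalues of $\pm X_v$ above $z>0$. By Sylvester's law of inertia, it also counts the eigenvalues of $\pm X-z\tau$ above $zv$. Thus $\int_0^\infty n_\pm(z,v)\,dv=e(\pm z)/z$. Integrate this against $dz$ on $(y,\infty)$, and against $2z\,dz$ on $(0,\infty)$.

(2) By convexity, $e(y)=\int(z-y)_+\,d\nu(z)$ for $y>0$, with $\nu$ a finite positive measure on $(0,T']$. Therefore $\int_0^T G''e=\int G\,d\nu$.
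\end{proof}

\subsection{Classical case}
Fix $s\in(0,1/2]$ and write $q=q(s)$. The function
\[
F(p):=D_2(s\|p)-qD_2(p\|s)
\]
is nonnegative, $F(s)=F'(s)=0$, and $F''=a-b$, where
\[
a(p):=\frac1{1-p}\Big(\frac{1-s}{1-p}-q\Big),\qquad b(p):=\frac qp-\frac s{p^2}.
\]
Equivalently,
\begin{equation}\label{eq:F2}
p(1-p)F''(p)=s\,\frac{1-p}p+(1-s)\frac p{1-p}-q .
\end{equation}
If $q$ is replaced by $2\sqrt{s(1-s)}$, the right-hand side is nonnegative. Also, the quotient in \eqref{eq:q} tends to $1$ as $p\to s$. This gives the known bounds \cite{MSW}
\begin{equation}\label{eq:qbounds}
2s\le2\sqrt{s(1-s)}\le q\le1 .
\end{equation}
In particular, $a$ is nonnegative and increasing on $[s,1)$. Call $p_1\in[s,1)$ \emph{admissible} if $F'(p_1)\ge0$ and $F''\ge0$ on $[p_1,1)$.

\begin{lemma}\label{lem:adm}
The point $1/2$ is admissible. If $q<1/2$, so is $2q$.
\end{lemma}

\begin{proof}
For $p\ge1/2$, the right-hand side of \eqref{eq:F2} is at least $1-q\ge0$. If $s=1/2$, then $F'(1/2)=0$. Otherwise write $1-2s=m=\tanh t$, so that $F'(1/2)=2(m-qt)$. Taking $p=1/2$ in \eqref{eq:q} gives $1+q\le tm/\log\cosh t$. It therefore suffices that $\log\cosh t\ge t^2m/(t+m)$. The difference of the two sides vanishes as $t\to0$, and its derivative is
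\[
\frac{m^3-t^3(1-m^2)}{(t+m)^2}.
\]
This is nonnegative by Lazarevi\'c's inequality $\sinh^3t\ge t^3\cosh t$, which follows by comparing Taylor coefficients.

For $p\ge s$, \eqref{eq:F2} gives $F''(p)\ge(p-q)/(p(1-p))$, so $F''\ge0$ on $[2q,1)$. The function $k(p)=(1-s/p)/(1-p)$ is nonnegative and increasing on $[s,1)$, and $q\ge s$. Hence
\begin{align*}
(2q-s)F'(2q)-F(2q)&=\int_s^{2q}(p-s)F''(p)\,dp\\
&\ge\int_s^{2q}k(p)(p-q)\,dp\ge k(q)\int_s^{2q}(p-q)\,dp\ge0 .
\end{align*}
Since $F(2q)\ge0$, we get $F'(2q)\ge0$.
\end{proof}

\section{Conditional relative entropy and its reverse}\label{sec:one}

For a product state $\sigma_A\otimes\sigma_R$, the conditional relative entropy of \cite{CLP} is
\[
D_A(\rho_{AR}\|\sigma_A\otimes\sigma_R):=D(\rho_{AR}\|\sigma_A\otimes\sigma_R)-D(\rho_R\|\sigma_R)=D(\rho_{AR}\|\sigma_A\otimes\rho_R).
\]
In this section $\sigma_A$ has full rank, $s\in(0,1/2]$ and $q=q(s)$. We prove three lower bounds for
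\[
\Phi(\rho_{AR}):=D(\sigma_A\otimes\rho_R\|\rho_{AR})-q\,D(\rho_{AR}\|\sigma_A\otimes\rho_R).
\]
They are trivial if the first term is infinite. Otherwise we restrict $\HH_R$ to the support of $\rho_R$, after which $\rho_{AR}$ has full rank. Put $\tau=\sigma_A\otimes\rho_R$ and $X=\rho_{AR}-\tau$, so that $\tr_AX=0$. For $p>s$ let
\[
e^\uparrow(p):=e_{X,\tau}\Big(\frac{p-s}s\Big),\qquad e^\downarrow(p):=e_{X,\tau}\Big(-\frac{p-s}{1-s}\Big).
\]
The function $e^\downarrow$ vanishes on $[p',\infty)$ for some $p'<1$. Changing variables in \eqref{eq:frenkel},
\begin{equation}\label{eq:Phi}
\Phi(\rho_{AR})=\int_s^1a\,e^\downarrow-\int_s^\infty b\,e^\uparrow .
\end{equation}

Given an admissible $p_1$, let $\gamma=a$ on $[s,p_1)$ and $\gamma=b$ on $[p_1,\infty)$. Then $\gamma\le a$ on $[s,1)$, and
\begin{equation}\label{eq:Psi}
\Phi(\rho_{AR})\ge\Psi(\rho_{AR}):=\int_s^1a\,e^\downarrow-\int_s^\infty\gamma\,e^\uparrow .
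\end{equation}
Indeed, $\Phi-\Psi=\int_s^{p_1}F''e^\uparrow$. The function equal to $F$ on $[s,p_1]$ and to its tangent line afterwards is nonnegative, so Lemma \ref{lem:e}(2) applies.

\subsection{A bound without error term}

\begin{prop}\label{prop:complete}
If $\tr\sigma_A^{-1}\le1/s$, then $\Phi(\rho_{AR})\ge0$ for every $R$ and every state $\rho_{AR}$.
\end{prop}

\begin{proof}
We first show that, for every $p=s+t>s$,
\begin{equation}\label{eq:hull}
\int_p^\infty\frac{e^\uparrow(z)}{z-s}\,dz\le\int_p^\infty\frac{e^\downarrow(z)}{z-s}\,dz .
\end{equation}
Write $\sigma_A=\sum_i\lambda_i|i\rangle\langle i|$, and let $P_v$ be the spectral projection of $X_v$ on $(t/s,\infty)$. For $w>0$, let $\Pi_w$ be the projection of $\HH_R$ onto the sum over $i$ of the subspaces $(\langle i|\otimes\id)\operatorname{ran}P_{\lambda_iw}$. Set
\[
Q_v:=\sum_i|i\rangle\langle i|\otimes\Pi_{v/\lambda_i}.
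\]
These projections are measurable in $v$ and vanish for large $v$. By construction, $Q_v\ge P_v$. Substituting $v=\lambda_iw$ in the $i$-th block, we find
\begin{gather*}
\int_0^\infty\tr Q_v\,dv=\int_0^\infty\tr\Pi_w\,dw\le\sum_i\int_0^\infty\tr P_{\lambda_iw}\,dw\le\frac1s\int_0^\infty\tr P_v\,dv,\\
\int_0^\infty\tr Q_vX_v\,dv=\int_0^\infty\tr\big[\Pi_w(\rho_R+w)^{-1/2}(\tr_AX)(\rho_R+w)^{-1/2}\big]\,dw=0 .
\end{gather*}
Testing with the projection $Q_v-P_v$ now gives
\[
\int_0^\infty\tr\Big(-X_v-\frac t{1-s}\Big)_+dv\ge\int_0^\infty\Big(\tr P_vX_v-\frac ts\tr P_v\Big)dv=\int_0^\infty\tr\Big(X_v-\frac ts\Big)_+dv .
\]
By Lemma \ref{lem:e}(1), this is \eqref{eq:hull}.

It follows that $e^\uparrow$ also vanishes on $[p',\infty)$. The function $(p-s)a(p)$ is increasing and vanishes at $s$. Integrating \eqref{eq:hull} against its derivative yields $\int_s^1a\,e^\uparrow\le\int_s^1a\,e^\downarrow$. By \eqref{eq:Phi} and Lemma \ref{lem:e}(2), $\Phi\ge\int_s^1F''e^\uparrow\ge0$.
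\end{proof}

Under the weaker assumption $\sigma_A\ge s\id$, the quantity $\Phi$ can be negative. The next two results bound it by correlations between $A$ and $R$.

\subsection{Small eigenvalues}

\begin{definition}
For $u>0$, the \emph{regularized mutual information} of $\rho_{AR}$ is
\[
I_u(A:R):=D\big(\rho_{AR}+u\,\id_A\otimes\rho_R\,\big\|\,(\rho_A+u\id_A)\otimes\rho_R\big).
\]
\end{definition}

\begin{prop}\label{prop:small}
If $\sigma_A\ge s\id$ and $q\le1/20$, then $\Phi(\rho_{AR})\ge-4q\,I_q(A:R)$.
\end{prop}

\begin{proof}
Take $p_1=2q$ in \eqref{eq:Psi}. We have $a\le(1-2q)^{-2}\le4/3$ on $[s,2q]$, and $b(p)\le q/p$. Thus
\begin{equation}\label{eq:gamma}
\gamma(p)\le\frac{4q}{p+q}\qquad(p\ge s).
\end{equation}

Suppose first that $R$ is trivial. If $e^\uparrow(s+t)>0$, the positive spectral projection $P$ of $X-\frac ts\sigma_A$ is nonzero, so $\tr P\sigma_A\ge s$. Testing with $P$ and with $\id-P$ gives
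\[
e^\uparrow(s+t)\le\tr PX-t\le e^\downarrow(s+t).
\]
Hence $e^\uparrow\le e^\downarrow$. Since $a\ge\max(\gamma,0)$, we obtain $\Psi(\rho_A)\ge0$.

For general $R$, the function $h=e_{X,\tau}-e_{\rho_A-\sigma_A,\sigma_A}$ is nonnegative by data processing. With $\eta=q/s$, \eqref{eq:Psi} and \eqref{eq:gamma} give
\[
\Phi(\rho_{AR})\ge\Psi(\rho_{AR})-\Psi(\rho_A)\ge-4q\int_{-1}^\infty\frac{h(y)}{1+\eta+y}\,dy .
\]
By \eqref{eq:frenkel}, the last integral equals
\begin{multline*}
D\big(\rho_{AR}+\eta\tau\,\|\,(1+\eta)\tau\big)-D\big(\rho_A+\eta\sigma_A\,\|\,(1+\eta)\sigma_A\big)\\
=D\big(\rho_{AR}+\eta\tau\,\|\,(\rho_A+\eta\sigma_A)\otimes\rho_R\big).
\end{multline*}
This is at most $I_q(A:R)$, by \eqref{eq:add} with $N=(\eta\sigma_A-q\id)\otimes\rho_R$.
\end{proof}

\subsection{Qubits}
Here we measure $A$ in a basis that does not distinguish $\rho_A$ from $\sigma_A$. Choosing the basis according to the marginal is an idea of King \cite{King03}.

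\begin{prop}\label{prop:qubit}
Let $A$ be a qubit, $s\ge1/5$ and $\sigma_A\ge s\id$. For every $\rho_{AR}$ there is a measurement of $A$, with outcome probabilities $p_\pm$ and conditional states $\rho_R^\pm$, such that
\[
\Phi(\rho_{AR})\ge-(1+q)J,\qquad J:=\sum_\pm p_\pm D(\rho_R^\pm\|\rho_R).
\]
\end{prop}

\begin{proof}
Take $p_1=1/2$. By \eqref{eq:qbounds}, $q\ge4/5$, so $a(1/2)=4(1-s)-2q\le1+q$. Also $0\le b(p)\le2q$ for $p\ge1/2$. Thus $0\le\gamma\le1+q$.

Choose a triple of Pauli operators $P_1,P_2,P_3$ such that $\rho_A-\sigma_A$ is a multiple of $P_3$. Then $X=\sum_iP_i\otimes X_i$ with $\tr X_1=\tr X_2=0$. Put
\[
\tilde e=e_{X,\id\otimes\rho_R},\qquad\tilde e_0=e_{P_3\otimes X_3,\id\otimes\rho_R},\qquad e_i=e_{X_i,\rho_R},
\]
and label the Pauli operators so that $\int e_1\ge\int e_2$. The function $\tilde e_0$ is even, and dephasing $A$ shows that $\tilde e\ge\tilde e_0$. Since $s\id\le\sigma_A\le(1-s)\id$, we have $e^\uparrow(s+t)\le\tilde e(t)$ and $e^\downarrow(s+t)\ge\tilde e(-t)\ge\tilde e_0(t)$. By \eqref{eq:Psi} and Lemma \ref{lem:e}(1),
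\[
-\Phi\le\int_s^\infty\gamma\,(e^\uparrow-e^\downarrow)\le(1+q)\int_{\mathbb R}(\tilde e-\tilde e_0)=2(1+q)\int_{\mathbb R}(e_1+e_2)\le4(1+q)\int_{\mathbb R}e_1 .
\]
Now measure $P_1$. As $\tr X_1=0$, the outcomes satisfy $p_\pm\rho_R^\pm=p_\pm\rho_R\pm X_1$. By \eqref{eq:frenkel},
\[
J=\int_{-p_+}^{p_-}\Big(\frac1{p_++y}+\frac1{p_--y}\Big)e_1(y)\,dy\ge4\int_{\mathbb R}e_1 .\qedhere
\]
\end{proof}

\section{Quasi-factorization of the regularized mutual information}\label{sec:qf}

The error term in Proposition \ref{prop:small} will be controlled by conditional mutual informations. These vanish if two systems $R$ and $C$ hold copies of the same classical information about $A$, so some mixing condition is necessary.

\begin{definition}
$R$ and $C$ are \emph{weakly correlated} in $\rho$ if, for all Hermitian $f\in\BB_R$ and $g\in\BB_C$,
\[
\Cov_\rho(f,g)^2\le\tfrac14\Var_\rho(f)\Var_\rho(g).
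\]
Here $\Cov_\rho(f,g)=\tr\rho fg-\tr\rho f\,\tr\rho g$ and $\Var_\rho(f)=\Cov_\rho(f,f)$.
\end{definition}

\begin{theorem}[Quasi-factorization]\label{thm:qf}
Let $R$ and $C$ be weakly correlated in the state $\rho_{ARC}$. For $0<u\le1$,
\[
I_u(A:R)+I_u(A:C)\le\frac32\Big(4+\log\frac1u\Big)^2\big(I(A:R|C)+I(A:C|R)\big).
\]
\end{theorem}

The proof has four steps. It starts from the resolvent representation of the relative entropy \cite{LR}. Centered resolvents are also used in \cite{GG}, for a different purpose.

Local channels preserve weak correlation, because their adjoints do not increase variances (Kadison's inequality). By depolarizing each system slightly and using continuity, we may assume that $\rho=\rho_{ARC}$ has full rank. Write
\[
\II(u):=I_u(A:R)+I_u(A:C),\qquad\Delta:=I(A:R|C)+I(A:C|R).
\]
With $\pi=\id_A\otimes\rho_{RC}$ and $u,w>0$, define inner products on $\BB_{ARC}$ by
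\begin{gather*}
\langle Y,Z\rangle_\rho=\tr Y^*\rho Z,\qquad\langle Y,Z\rangle_l=\tr Y^*\pi Z,\qquad\langle Y,Z\rangle_r=\tr Y^*Z\pi,\\
\langle Y,Z\rangle=\langle Y,Z\rangle_\rho+u\langle Y,Z\rangle_l+w\langle Y,Z\rangle_r .
\end{gather*}
For $T\in\{\emptyset,R,C,RC\}$, let $W_T\in\BB_{AT}$ be determined by
\[
\langle Y,W_T\rangle=\tr Y^*\pi\quad\text{for all }Y\in\BB_{AT},
\]
and put $\beta_T:=\|W_T\|^2=\tr\pi W_T$. In particular, $W_\emptyset=(\rho_A+u+w)^{-1}$. If $T'\subset T$, then $W_{T'}$ is the orthogonal projection of $W_T$ onto $\BB_{AT'}$. Consequently,
\begin{align}
j&:=\beta_R+\beta_C-2\beta_\emptyset=\|W_R-W_\emptyset\|^2+\|W_C-W_\emptyset\|^2,\label{eq:j}\\
\delta&:=2\beta_{RC}-\beta_R-\beta_C\ge\tfrac12\|W_R-W_C\|^2 .\label{eq:delta}
\end{align}
All these are functions of $(u,w)$. Below, integrals in $w$ run over $(0,\infty)$ and sums over $T$ run over $\{R,C\}$.

\begin{step}\label{st:1}
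For every $u>0$,
\[
\II(u)=\int wj\,dw,\qquad-\II'(u)=\int j\,dw,\qquad\int(u+w)\,\delta\,dw\le\Delta .
\]
\end{step}

\begin{proof}
Let $\pi_T=\id_A\otimes\rho_T$, $M=\rho_{AT}+u\pi_T$ and $h_T(u)=\tr M(\log M-\log\pi_T)$. Then $I_u(A:T)=h_T(u)-h_\emptyset(u)$, and $MW_T+wW_T\pi_T=\pi_T$. Let $(\mu_i,\varphi_i)$ and $(\pi_k,\psi_k)$ be the eigenpairs of $M$ and $\pi_T$. Then
\[
\beta_T=\int\frac{d\nu_T(x)}{x+w},
\]
where $\nu_T$ puts mass $\pi_k|\langle\varphi_i,\psi_k\rangle|^2$ at $\mu_i/\pi_k$. With $d=\dim\HH_A$, the measure $\nu_T$ has total mass $d$ and first moment $1+ud$, whatever $T$ is. Moreover,
\[
h_T=\int x\log x\,d\nu_T,\qquad h_T'=d+\int\log x\,d\nu_T .
\]
Integrating in $w$, we obtain for any $T,T'$
\[
\int w(\beta_T-\beta_{T'})\,dw=h_T-h_{T'},\qquad\int(\beta_T-\beta_{T'})\,dw=-(h_T-h_{T'})' .
\]
This proves the two identities. It also shows that $\int(u+w)\delta\,dw=H(u)-uH'(u)$, where $H=2h_{RC}-h_R-h_C$.

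Now $h_T''(u)=\int_0^\infty\tr[\pi_T(M+v)^{-1}\pi_T(M+v)^{-1}]\,dv$ is the Bogoliubov--Kubo--Mori metric at $M$, evaluated on $\pi_T$. This metric decreases under channels \cite{LR}, in particular under partial traces. Hence $H$ is convex, and $H(u)-uH'(u)\le H(0)=\Delta$.
\end{proof}

The first two coefficients of $\beta_T$ in its expansion in $1/w$ do not depend on $T$. So $j$, $\partial_uj$ and $w\partial_wj$ are $O(w^{-3})$ at infinity, locally uniformly in $u$. They are also continuous up to $w=0$. This justifies the differentiations and integrations by parts below.

The map $E(Y)=\tr_{RC}[\pi Y]$ is the orthogonal projection onto $\BB_A$ for both $\langle\cdot,\cdot\rangle_l$ and $\langle\cdot,\cdot\rangle_r$. On $\BB_A$, both are the Hilbert--Schmidt product. Let $\widehat W_T=W_T-EW_T$ and
\[
l:=\sum_T\|\widehat W_T\|_l^2,\qquad r:=\sum_T\|\widehat W_T\|_r^2,\qquad\tilde r:=\sum_T\|W_T-W_\emptyset\|_r^2 .
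\]

\begin{step}\label{st:2}
We have
\[
-\partial_uj\le l+\frac{2j}{u+w},\qquad\tilde r+\frac{2j}{1+u+w}\le-\partial_wj\le r+\frac{2j}{u+w}.
\]
\end{step}

\begin{proof}
Every $z\in\BB_A$ commutes with $\pi$, so $W_Tz$ represents the functional $Y\mapsto\tr Y^*\pi z$ on $\BB_{AT}$. Therefore
\[
\tr z^*(EW_T)z=\|W_Tz\|^2=\max_{Y\in\BB_{AT}}\big(2\re\tr Y^*\pi z-\|Y\|^2\big).
\]
We bound the maximum below by restricting it to $\BB_A$. We bound it above using $\tr Y^*\pi z=\tr(EY)^*z$ and $\|Y\|^2\ge(u+w)\|EY\|_2^2$. The result is
\begin{equation}\label{eq:order}
\frac{\id}{1+u+w}\le W_\emptyset\le EW_T\le\frac{\id}{u+w}.
\end{equation}
Differentiating the resolvent gives $-\partial_u\beta_T=\|W_T\|_l^2$ and $-\partial_w\beta_T=\|W_T\|_r^2$. Put $G_T=EW_T-W_\emptyset$, so that $G_T\ge0$ and $\sum_T\tr G_T=j$. Then
\[
-\partial_uj-l=-\partial_wj-r=\sum_T\tr(EW_T+W_\emptyset)G_T,\qquad-\partial_wj-\tilde r=2\sum_T\tr W_\emptyset G_T .
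\]
The three inequalities follow from \eqref{eq:order}.
\end{proof}

\begin{step}\label{st:3}
Let $\kappa:=2\re\langle\widehat W_R,\widehat W_C\rangle_l$. Then $\kappa\le\min(l,r)$ and
\begin{gather}
u(l-\kappa)+w(r-\kappa)\le2\delta,\qquad uw\,\kappa\le(u+w)\delta,\label{eq:kappa}\\
j\le2\delta\Big(1+\frac1w\Big)+(1+u+w)\kappa,\qquad j\le2\delta+(1+u+w)\tilde r .\label{eq:jbounds}
\end{gather}
\end{step}

\begin{proof}
Let $Y\in\BB_{AR}$ and $Z\in\BB_{AC}$, with matrix entries $Y_{in}\in\BB_R$ and $Z_{in}\in\BB_C$ in a basis of $\HH_A$. Operators on $R$ commute with operators on $C$, so
\begin{equation}\label{eq:lr}
\langle Y,Z\rangle_l=\langle Y,Z\rangle_r=\sum_{i,n}\tr\rho_{RC}Y_{in}^*Z_{in}.
\end{equation}
Put $U_i=(\langle i|\otimes\id)\rho^{1/2}$, so that $\rho_{ik}=U_iU_k^*$ and $\sum_iU_iU_i^*=\rho_{RC}$. Commutation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mono}
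|\langle Y,Z\rangle_\rho|=\Big|\sum_{i,k,n}\tr(Y_{in}U_k)^*(Z_{kn}U_i)\Big|\le\|Y\|_r\|Z\|_r .
\end{equation}
This is a quadratic relative of the operator weak monotonicity inequality of \cite{LKH}.

By \eqref{eq:lr}, $\|\widehat W_R-\widehat W_C\|_l^2=l-\kappa$ and $\|\widehat W_R-\widehat W_C\|_r^2=r-\kappa$. Together with \eqref{eq:delta}, this proves $\kappa\le\min(l,r)$ and the first inequality in \eqref{eq:kappa}.

Write corresponding entries of $\widehat W_R$ and $\widehat W_C$ as $f+\mathrm if'$ and $g+\mathrm ig'$, with $f,f',g,g'$ Hermitian and of mean zero. They contribute $2\Cov(f,g)+2\Cov(f',g')$ to $\kappa$, and twice the sum of the four variances to $l+r$. Weak correlation thus gives $4\kappa\le l+r$. Hence
\[
2\kappa\le(l-\kappa)+(r-\kappa)\le2\delta\Big(\frac1u+\frac1w\Big),
\]
which is the second inequality in \eqref{eq:kappa}.

Finally, take $z\in\BB_A$ and set $V_T=W_T-z$ and $V=W_R-W_C$. By \eqref{eq:j} and the projection property, $j\le\sum_T\|V_T\|^2=\|V\|^2+2\re\langle V_R,V_C\rangle$. With $c=2\re\langle V_R,V_C\rangle_r$, equations \eqref{eq:delta}, \eqref{eq:lr} and \eqref{eq:mono} yield
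\[
j\le2\delta+\sum_T\|V_T\|_r^2+(u+w)c .
\]
For $z=\frac12E(W_R+W_C)$ we have $EV_R=-EV_C$. Then $c\le\kappa$ and $\sum_T\|V_T\|_r^2=\|V\|_r^2+c\le2\delta/w+\kappa$. For $z=W_\emptyset$ we have $c\le\sum_T\|V_T\|_r^2=\tilde r$. These two choices prove \eqref{eq:jbounds}.
\end{proof}

\begin{step}
If $0<u\le1$ and $L=\log(1/u)$, then $\II(u)\le(24+11L+\frac32L^2)\Delta$.
\end{step}

\begin{proof}
Consider
\[
K(u):=\int\frac{uw}{u+w}\,j\,dw=u^2\int_0^\infty\frac t{1+t}\,j(u,ut)\,dt .
\]
Differentiate the second expression, and use Step \ref{st:2}, \eqref{eq:kappa} and Step \ref{st:1} in turn:
\begin{align*}
-uK'(u)&=\int\frac{uw}{u+w}\big(-u\partial_uj-w\partial_wj-2j\big)dw\le\int\frac{uw}{u+w}(ul+wr)\,dw\\
&\le\int\Big(\frac{2uw}{u+w}\,\delta+uw\,\kappa\Big)dw\le\frac32\int(u+w)\delta\,dw\le\frac32\Delta .
\end{align*}
At $u=1$, \eqref{eq:kappa} and the first bound in \eqref{eq:jbounds} give $\frac w{1+w}j\le(4+w)\delta$. Thus $K(1)\le4\Delta$, and $K(u)\le(4+\frac32L)\Delta$.

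Next, \eqref{eq:kappa} gives $uwl\le2w\delta+uw\kappa\le3(u+w)\delta$. By Steps \ref{st:1} and \ref{st:2},
\begin{equation}\label{eq:Iprime}
-u\II'(u)=-\int uw\,\partial_uj\,dw\le\int uwl\,dw+2K(u)\le(11+3L)\Delta .
\end{equation}

It remains to bound $\II(1)$. At $u=1$, Step \ref{st:2} and the second bound in \eqref{eq:jbounds} give $3j\le2\delta-(2+w)\partial_wj$. Multiplying by $w$ and integrating by parts,
\[
3\II(1)\le2\Delta+\int(2+2w)j\,dw=2\Delta-2\II'(1)+2\II(1).
\]
By \eqref{eq:Iprime}, $\II(1)\le24\Delta$. Integrating \eqref{eq:Iprime} with respect to $L$ completes the step.
\end{proof}

Since $24+11L+\frac32L^2\le\frac32(4+L)^2$, Theorem \ref{thm:qf} follows.

\section{Quantum spin lattices: log-Sobolev constants}\label{sec:lsi}

Let $\Lambda$ be a finite set of sites, each of dimension at least two, and let $\sigma=\bigotimes_{x\in\Lambda}\sigma_x$ have full rank. The heat-bath generator of a region $A\subseteq\Lambda$ is
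\[
\LL_A^*(\rho)=\sum_{x\in A}\big(\sigma_x\otimes\tr_x\rho-\rho\big).
\]

\begin{definition}[\cite{CLP}]
The \emph{conditional log-Sobolev constant} of a nonempty region $A$ is
\[
\alpha_\Lambda(\LL_A^*):=\inf_\rho\frac{-\tr[\LL_A^*(\rho)(\log\rho-\log\sigma)]}{2D_A(\rho\|\sigma)},
\]
where $\rho$ ranges over the full-rank states with $D_A(\rho\|\sigma)>0$. For $A=\Lambda$ this is the \emph{log-Sobolev constant} $\alpha(\LL_\Lambda^*)$.
\end{definition}

The operator $\log(\sigma_x\otimes\tr_x\rho)-\log\sigma$ acts trivially on $x$. As observed in \cite{CLP}, the numerator therefore equals $\sum_{x\in A}\EE_x(\rho)$, where
\[
\EE_x(\rho):=D(\rho\|\sigma_x\otimes\tr_x\rho)+D(\sigma_x\otimes\tr_x\rho\|\rho).
\]
We use this formula, with values in $[0,\infty]$, for all states of any system containing $x$. It does not increase under channels that act away from $x$.

\subsection{The conditional constants}

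\begin{theorem}\label{thm:cond}
Let $A\subseteq\Lambda$ be nonempty and $\chi_A=\max_{x\in A}\tr\sigma_x^{-1}$. Then
\[
\alpha_\Lambda(\LL_A^*)\ge\frac{1+q(1/\chi_A)}2 .
\]
Equality holds if $\dim\HH_{A^c}\ge\dim\HH_x$ for a site $x\in A$ that attains the maximum.
\end{theorem}

\begin{proof}
Let $s'=1/\chi_A$. Proposition \ref{prop:complete} gives $\EE_x(\rho)\ge(1+q(s'))D_x(\rho\|\sigma)$ for $x\in A$. The inequality $\sum_{x\in A}D_x\ge D_A$ is equivalent to $\sum_{x\in A}S(x|x^c)\le S(A|A^c)$, which follows from the chain rule and strong subadditivity. This proves the lower bound.

For the converse, write $\sigma_x=\sum_i\lambda_i|i\rangle\langle i|$ and choose orthonormal vectors $|i'\rangle\in\HH_{A^c}$. Let $\psi$ be the projection onto the unit vector $\sum_i\sqrt{s'/\lambda_i}\,|i\rangle|i'\rangle$, and let $\tau=\sigma_x\otimes\tr_x\psi$. Then $\tau\psi=s'\psi$. For $p\in(0,1)$, the state
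\[
\omega=p\,\psi+\frac{1-p}{1-s'}(\tau-s'\psi)
\]
satisfies $\sigma_x\otimes\tr_x\omega=\tau$, $D(\omega\|\tau)=D_2(p\|s')$ and $D(\tau\|\omega)=D_2(s'\|p)$.

If the vectors $|i'\rangle$ do not span $\HH_{A^c}$, mix $\omega$ with $\sigma_x\otimes\xi$, where $\xi$ has their orthogonal complement as its support. This gives a full-rank state and multiplies both relative entropies by the same factor. Tensor with $\sigma_{A\setminus\{x\}}$ and take the infimum over $p$.
\end{proof}

\begin{remark}
For a maximally mixed qubit, $\chi=4$. The fraction in \eqref{eq:GZ} is then less than $0.64$, whereas $0.86<q(1/4)<1=q(1/2)$. So Theorem \ref{thm:cond} is strictly stronger than \eqref{eq:GZ}, and the conditional constant can be strictly smaller than the global one.
\end{remark}

\subsection{An inequality with a quantum memory}

We now add a system $C$ on which the dynamics does not act. Removing correlations by conditioning on measurements is a technique familiar from de Finetti theorems \cite{BH}. Here it is applied infinitesimally, at a minimizer.

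\begin{theorem}\label{thm:memory}
Suppose that $\sigma_x\ge s\id$ for all $x\in\Lambda$ and that $q=q(s)\le1/5000$. For every system $C$ and every state $\rho$ on $\HH_\Lambda\otimes\HH_C$,
\[
\sum_{x\in\Lambda}\EE_x(\rho)\ge(1+q)D(\rho_\Lambda\|\sigma)+\frac15I(\Lambda:C).
\]
\end{theorem}

\begin{proof}
We use induction on $|\Lambda|$, for all $C$ at once. The empty lattice is trivial. Fix $\Lambda\neq\emptyset$ and $C$, and let $\mathcal G(\rho)$ be the left-hand side minus the right-hand side. This function is lower semicontinuous, so it attains a finite minimum at some state $\rho$. We must show that $\mathcal G(\rho)\ge0$.

\emph{The minimizer is weakly correlated.} Let $g\in\BB_C$ be Hermitian with $\tr\rho g=0$. For small $\varepsilon>0$, the states
\[
\rho^\pm=(\id\pm\varepsilon g)^{1/2}\rho\,(\id\pm\varepsilon g)^{1/2}
\]
are the equiprobable outcomes of a measurement on $C$. Data processing gives $\frac12\sum_\pm\EE_x(\rho^\pm)\le\EE_x(\rho)$. For a subsystem $T$, put $\zeta_T=S(\rho_T)-\frac12\sum_\pm S(\rho_T^\pm)$. Since $\rho_\Lambda=\frac12\sum_\pm\rho_\Lambda^\pm$, the average of $D(\rho_\Lambda^\pm\|\sigma)$ is $D(\rho_\Lambda\|\sigma)+\zeta_\Lambda$. By minimality,
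\begin{equation}\label{eq:min}
0\le\frac12\sum_\pm\mathcal G(\rho^\pm)-\mathcal G(\rho)\le-(1+q)\zeta_\Lambda+\frac15\big(\zeta_\Lambda+\zeta_C-\zeta_{\Lambda C}\big).
\end{equation}
The states $\rho^\pm$ have the same spectra as $\rho^{1/2}(\id\pm\varepsilon g)\rho^{1/2}$, whose average is $\rho$. By concavity of the entropy, $\zeta_{\Lambda C}\ge0$ and $\zeta_\Lambda\ge0$. Thus \eqref{eq:min} implies $4\zeta_\Lambda\le\zeta_C$.

The same observation on spectra gives
\[
\zeta_C=\frac12\sum_\pm D\big(\rho_C^{1/2}(\id\pm\varepsilon g)\rho_C^{1/2}\,\big\|\,\rho_C\big).
\]
Decompose both arguments along the spectral projections of $g$. Joint convexity yields
\[
\zeta_C\le\frac12\sum_\pm\tr\rho_C(\id\pm\varepsilon g)\log(\id\pm\varepsilon g)=\frac{\varepsilon^2}2\Var_\rho(g)+o(\varepsilon^2).
\]
Let $f\in\BB_\Lambda$ be Hermitian, with spectral projections $P_k$. Measuring $f$ in $\rho^\pm$ gives probabilities $p_k\pm\varepsilon t_k$, where $p_k=\tr\rho P_k$ and $t_k=\tr\rho P_kg$. Note that $t_k=0$ if $p_k=0$. By data processing,
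\[
\zeta_\Lambda\ge\frac{\varepsilon^2}2\sum_{p_k>0}\frac{t_k^2}{p_k}+o(\varepsilon^2).
\]
Letting $\varepsilon\to0$, we find $\sum_kt_k^2/p_k\le\frac14\Var_\rho(g)$. By the Cauchy--Schwarz inequality, $\Cov_\rho(f,g)^2\le\Var_\rho(f)\sum_kt_k^2/p_k$. So $\Lambda$ and $C$ are weakly correlated in $\rho$.

\emph{Moving one site into the memory.} Let $A$ be a single site and $R$ the rest of $\Lambda$. The induction hypothesis, for the lattice $R$ and the memory $AC$, gives
\[
\sum_{x\in R}\EE_x(\rho)\ge(1+q)D(\rho_R\|\sigma_R)+\frac15I(R:AC).
\]
The first term of $\EE_A(\rho)$ equals $D(\rho_{AR}\|\sigma_A\otimes\rho_R)+I(A:C|R)$. In the second term we trace out $C$ and apply Proposition \ref{prop:small}. Hence
\[
\EE_A(\rho)\ge(1+q)D(\rho_{AR}\|\sigma_A\otimes\rho_R)+I(A:C|R)-4q\,I_q(A:R).
\]
Add the two inequalities and use $I(R:AC)-I(AR:C)=I(A:R|C)-I(A:C|R)$. Since $R$ and $C$ are weakly correlated, Theorem \ref{thm:qf} gives
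\begin{align*}
\mathcal G(\rho)&\ge\frac15I(A:R|C)+\frac45I(A:C|R)-4q\,I_q(A:R)\\
&\ge\Big[\frac15-6q\Big(4+\log\frac1q\Big)^2\Big]\big(I(A:R|C)+I(A:C|R)\big).
\end{align*}
The function $6q(4+\log\frac1q)^2$ is increasing on $(0,1]$ and is less than $0.19$ at $q=1/5000$. Therefore $\mathcal G(\rho)\ge0$.
\end{proof}

\subsection{The global constant}

\begin{theorem}\label{thm:global}
Let $s$ be the smallest eigenvalue of the states $\sigma_x$, and let $\chi=\max_x\tr\sigma_x^{-1}$. Then
\[
\frac{1+q(1/\chi)}2\le\alpha(\LL_\Lambda^*)\le\frac{1+q(s)}2 .
\]
The upper bound is an equality in each of the following cases:
\begin{enumerate}
\item[(a)] $s\le e^{-7000}$;
\item[(b)] all sites are qubits and $s\ge1/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:cond} with $A=\Lambda$. For the upper bound, choose a site $x$ and a rank-one projection $P$ with $\sigma_xP=sP$. The state
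\[
\Big(pP+\frac{1-p}{1-s}(\sigma_x-sP)\Big)\otimes\sigma_{x^c}
\]
has quotient $\frac12\big(1+D_2(s\|p)/D_2(p\|s)\big)$. Take the infimum over $p$.

(a) Choosing $p=1/2$ in \eqref{eq:q} gives $q(s)\le2\log2/\log\frac1{4s}\le1/5000$. Apply Theorem \ref{thm:memory} with $C$ trivial.

(b) Write $q=q(s)$. We prove by induction on $|\Lambda|$ that $\sum_x\EE_x(\rho)\ge(1+q)D(\rho\|\sigma)$ for every state of qubits whose reference states satisfy $\sigma_x\ge s\id$. The empty lattice is trivial. Split $\Lambda$ into a site $A$ and the rest $R$, and measure $A$ as in Proposition \ref{prop:qubit}. That proposition gives
\[
\EE_A(\rho)\ge(1+q)\big(D(\rho\|\sigma_A\otimes\rho_R)-J\big).
\]
By data processing and the induction hypothesis,
\[
\sum_{x\in R}\EE_x(\rho)\ge\sum_\pm p_\pm\sum_{x\in R}\EE_x(\rho_R^\pm)\ge(1+q)\sum_\pm p_\pm D(\rho_R^\pm\|\sigma_R)=(1+q)\big(D(\rho_R\|\sigma_R)+J\big).
\]
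Adding the two inequalities completes the induction.
\end{proof}

\section{Conclusions}

We have computed the conditional log-Sobolev constants of the heat-bath dynamics for all full-rank product fixed points, when the complement of the region is large enough. We have also shown that the global constant equals its one-site value if the smallest one-site eigenvalue is very small, or if the sites are qubits with eigenvalues at least $1/5$. In these two cases, entanglement in the initial state does not lower the worst-case rate at which the relative entropy decays.

Both restrictions come from numerical constants in the proofs, and we know of no product state for which the equality fails.

\begin{problem}
Is $\alpha(\LL_\Lambda^*)=\frac12(1+q(s))$ for every full-rank product state? In particular, does this hold for all product states of qubits?
\end{problem}

The small threshold in case (a) is mostly due to the constant in Theorem \ref{thm:qf}, which we have not optimized.

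\begin{problem}
Find the best constant in Theorem \ref{thm:qf}. Can the square of the logarithm be replaced by its first power?
\end{problem}

\end{document}
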